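# Identifiability in Latent Equation Discovery from a Single Trajectory

Claude

*Autonomous unpublished manuscript*

## Abstract

The variables in which a law of motion is simple are seldom the ones we measure. Latent equation discovery methods, such as SINDy autoencoders, therefore fit a polynomial differential equation together with a neural network linking its state to the data. For deterministic systems it has remained open when the equation found in this way must be the true one. Existing guarantees draw on process noise, on several environments, or on an already disentangled representation. We settle the question for almost every polynomial system of degree $k\ge2$ in $n\ge2$ variables. One arbitrarily short trajectory, seen through an unknown finite neural network, determines the latent dimension. It also determines the latent state and the governing equation up to an affine map. The network may have any size and any of the standard activations. It need not be injective, and one output suffices. The proof shows that any two explanations of the data are related algebraically, and then that such relations between generic polynomial systems are affine. The second step also answers the affine-space case of a question of Jaoui.

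## 1 Introduction

Cameras, electrodes and other sensors record nonlinear functions of a system's state. To extract a governing equation from such recordings, one has to find the coordinates and the equation at the same time. The result can be read as a scientific law only if the data single it out. If a different equation, combined with a different observation map, explains the recordings equally well, then neither its terms nor its predictions for unvisited states can be trusted.

**Current state of latent equation discovery.** The SINDy autoencoder (Champion et al., 2019) trains an encoder and a decoder jointly with a latent vector field from a function library, most often polynomials. Bakarji et al. (2023) extend this approach to a single measured variable. These methods often recover the generating system after a simple change of variables. However, Bakarji et al. also note that coordinates and dynamics need not be unique, and they find an alternative representation of the Lorenz system.

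**An unresolved challenge: deterministic latent dynamics.** Uniqueness is much better understood when the state is observed directly (Scholl et al., 2023; Shumaylov et al., 2025). With an unknown decoder, Ahuja et al. (2022) show that a deterministic mechanism identifies a representation up to the maps that conjugate it to a mechanism in the model class. The difficulty is to determine these maps for nonlinear dynamics. Data from one trajectory pose a further problem, since they constrain the decoder only along a curve.

**Current approaches toward identifiability.** Most guarantees exploit process noise and assume an injective decoder (Hızlı et al., 2024; González Laiz et al., 2024; Tolle et al., 2026). Wang et al. (2026) use a change of diffusion between environments. Schmidt et al. (2026) combine noise-based identification with a SINDy library and report that affine recovery depends on the noise level. Closest to our question, Trenta et al. (2026) identify the variables of sparse polynomial ODEs up to monomial maps. They assume that the learned variables are already componentwise polynomial functions of the true ones. For static data, restricted decoder classes give affine identifiability if the latent support has interior and further conditions hold (Kivva et al., 2022; Ahuja et al., 2023).

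None of these results covers a noise-free, unforced system observed along one orbit through a general network. This is the question we address: do such data determine the latent governing equation?

## 2 Background

### 2.1 Latent Dynamical Systems

Let $\mathcal P_{n,k}$ be the space of polynomial vector fields of degree at most $k$ in $n$ variables. A *latent model* on a time interval $I$ is a triple $(f,z,g)$ with
$$\dot z(t)=f(z(t)),\qquad x(t)=g(z(t)).$$
Here $f$ is a real polynomial field, $g$ is the *decoder*, and $x$ is the observed *signal*, of any dimension.

An invertible affine map $Sz=Az+b$ acts on fields by $(S\cdot f)(Sz)=Af(z)$. The model $(S\cdot f,\,Sz,\,g\circ S^{-1})$ has the same signal, dimension and degree. Identification up to $S$ is therefore the most one can ask for.

### 2.2 Network Decoders

**Definition 2.1.** A *Liouvillian chain* at $q\in\mathbb C^n$ is a sequence of rings of holomorphic germs at $q$,
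$$R_0=\mathbb C[z_1,\dots,z_n],\qquad R_j=R_{j-1}[Y_j]\quad(1\le j\le r),$$
where each $Y_j$ is one of the following:

- a *reciprocal* $1/G$, with $G\in R_{j-1}$ and $G(q)\ne0$;
- an *exponential* $e^G$, with $G\in R_{j-1}$;
- an *integral*, meaning a germ whose first partial derivatives lie in $R_{j-1}$.

A germ is *Liouvillian* if it belongs to some such ring.

Each $R_j$ is closed under partial differentiation. Sums, products and compositions of Liouvillian germs are Liouvillian, by concatenating chains and using the chain rule.

**Definition 2.2.** An *activation* is a real function on an open subset of $\mathbb R$ that is Liouvillian near every point outside a closed discrete set of *break points*. A *network* is a map computed from its inputs and real constants by finitely many additions, multiplications and activations.

Examples of activations are ReLU, ELU, tanh, the sigmoid, softplus, SiLU, GELU, $\sin$, $\exp$, $\log$, $1/u$ and $\sqrt u$. Networks thus include polynomials, multilayer perceptrons, convolutional networks, and transformers with softmax and layer normalization.

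### 2.3 Algebraic Aspects

Throughout, $n,k\ge2$. A real or complex field in $\mathcal P_{n,k}$ is *generic* if its coefficients are algebraically independent over $\mathbb Q$. Lebesgue almost every real field is generic. We use two properties of a polynomial field $f$.

- **(M) Strong minimality.** For every differential field $B$ containing $\mathbb C$ as constants, and every solution $z$ of $\dot z=f(z)$ in a differential extension of $B$, the transcendence degree of $B(z)$ over $B$ is $0$ or $n$.
- **(E) A non-resonant equilibrium.** There is $p\in\mathbb C^n$ with $f(p)=0$ such that the eigenvalues of the Jacobian $\mathrm Jf(p)$ are linearly independent over $\mathbb Q$.

The equilibrium may be complex and far from the data. Our main external input is the following result.

**Fact 2.3** (Jaoui, 2023, Theorem A). *Every generic $f\in\mathcal P_{n,k}$ satisfies (M).*

Generic fields also satisfy (E), by Lemma A.1.

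## 3 A Framework for Identifiability

### 3.1 Smooth Decoders Permit No Identification

Some restriction on the decoder is necessary. Any analytic signal is explained by the clock $\tilde z(t)=t$ with the analytic decoder $\tilde g=x$. Requiring injectivity and the correct dimension does not help on short windows, because near a regular point every field is analytically conjugate to a constant one.

Both constructions hide the solution of the ODE inside the decoder. We will show that no finite network can do so exactly.

### 3.2 Competing Models

**Definition 3.1.** A signal is *informative* if it is not constant on any subinterval of $I$. A *competitor* of $(f,z,g)$ is a latent model $(\tilde f,\tilde z,\tilde g)$ with a network decoder and the same signal on $I$. We write $\tilde n$ for its dimension and $\tilde k$ for its degree.

The field of a competitor need not be generic. Its decoder may differ from $g$ in size, architecture and activations.

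## 4 Results

### 4.1 Generic Dynamics: Identification up to an Affine Map

**Theorem 4.1.** *Let $(f,z,g)$ be a latent model with generic $f\in\mathcal P_{n,k}$, a network decoder and an informative signal. Every competitor has $\tilde n\ge n$. If $\tilde n=n$ and $\tilde k\le k$, there is a unique invertible real affine map $S$ with*
$$\tilde f=S\cdot f\quad\text{on }\mathbb R^n,$$
*and it satisfies $\tilde z=Sz$ on $I$.*

*In this case $\tilde g\circ S=g$ near $z(t)$, for all $t$ in a dense open subset of $I$. If both decoders are real-analytic on $\mathbb R^n$, then $\tilde g\circ S=g$ everywhere.*

*Proof.* See Appx. A.5. ∎

Choosing the smallest dimension that fits the data, and then the smallest degree, therefore recovers the true system. This includes attractors that the trajectory never approaches. The exceptional null set of fields does not depend on the decoder, the initial state or the window. Since $\tilde f$ determines $S$, several trajectories fitted by one field share the same $S$.

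The theorem also covers encoders. Suppose a network $\varphi$ produces an informative code $\tilde z=\varphi(x)$ that solves a field in $\mathcal P_{n,k}$. Applying the theorem with true decoder $\varphi\circ g$ and $\tilde g=\mathrm{id}$ gives $\tilde z=Sz$. Beyond preventing collapse, no reconstruction loss is needed.

### 4.2 Why Identification Succeeds

The proof has three steps. A trajectory satisfying no polynomial equation determines polynomials from their values along it. This is the principle behind single-trajectory identification of library models (Scholl et al., 2023; Göring et al., 2024). Our first step extends it from polynomials to all networks.

**Theorem 4.2.** *Let $f$ satisfy (M) and (E), and let $z$ be a non-constant solution on $I$. A network that vanishes along $z$ vanishes near $z(t)$, for all $t$ in a dense open subset of $I$.*

*Proof.* See Appx. A.2. ∎

The second step eliminates both decoders. An *algebraic conjugacy* from $f$ to $\tilde f$ is a holomorphic map $H$ on a connected open subset of $\mathbb C^n$ whose components are algebraic functions, with $\det\mathrm JH\not\equiv0$ and $\mathrm JH\,f=\tilde f\circ H$.

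**Theorem 4.3.** *Let $(f,z,g)$ have a network decoder and an informative signal, and let $f$ satisfy (M) and (E). For any competitor, of any degree, each $z_i$ is algebraic over $\mathbb C(\tilde z)$, and $\tilde n\ge n$. If $\tilde n=n$, then $\tilde z=H(z)$ on a subinterval, for an algebraic conjugacy $H$ from $f$ to $\tilde f$.*

*Proof.* See Appx. A.3. ∎

The third step concerns polynomial ODEs alone.

**Theorem 4.4.** *Let $f\in\mathcal P_{n,k}$ be generic and let $\tilde f\in\mathcal P_{n,k}$ be arbitrary, with complex coefficients allowed. Every algebraic conjugacy from $f$ to $\tilde f$ is affine. The only one from $f$ to itself is the identity.*

*Proof.* See Appx. A.4. ∎

Jaoui (2023, Question 1.5.2) asks whether a generic field has no algebraic self-correspondence except the diagonal, and whether a generic pair of fields has no correspondence at all. Theorem 4.4 answers both questions positively on affine space. For the second, note that $\dim\mathcal P_{n,k}$ exceeds the dimension of the affine group.

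### 4.3 Sparse Dynamics: Identification up to an Algebraic Map

Theorems 4.2 and 4.3 also apply to specific systems. By Jaoui (2023, Theorem D), (M) holds whenever (E) holds and $f$ has no invariant algebraic subvariety of dimension strictly between $0$ and $n$. Consider the van der Pol oscillator
$$\dot z_1=z_2,\qquad \dot z_2=\mu(1-z_1^2)z_2-z_1,\qquad 0<\mu<2.$$
It has no invariant algebraic curve (Odani, 1995), and its eigenvalues at the origin have a non-real ratio. Hence Theorem 4.3 applies.

Here the conclusion cannot be improved to an affine map. With $w=z_2-\mu(z_1-z_1^3/3)$, we obtain the competitor
$$\dot z_1=w+\mu(z_1-z_1^3/3),\qquad \dot w=-z_1,$$
which is again cubic and from which $z$ is decoded by a polynomial. Genericity therefore cannot simply be dropped from Theorem 4.1.

### 4.4 Finite and Noisy Data

Let $I$ be compact. Fix a decoder architecture whose activations are real-analytic on $\mathbb R$ or ReLU. A parameter $\theta$ lists the decoder weights, a field in $\mathcal P_{n,k}$ and an initial state. Let $\theta$ range over a compact semialgebraic set $\Theta$ on which all solutions exist throughout $I$, and write $x_\theta$ for the signal.

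Assume that $\Theta$ contains a true model as in Theorem 4.1, with signal $x$. Every member of $\Theta_0=\{\theta:x_\theta=x\}$ then has the true field and trajectory up to an affine map.

**Corollary 4.5.** *There are $N_0$ and $\beta>0$ with the following properties.*

1. *Any $\theta\in\Theta$ that matches $x$ at $N_0$ distinct times has the true field and trajectory up to an affine map.*
2. *From $N$ equally spaced samples with independent Gaussian measurement errors of mean zero and fixed variance, the least-squares estimator satisfies $\operatorname{dist}(\hat\theta,\Theta_0)=O_P(N^{-\beta})$.*

*Proof.* See Appx. A.6. ∎

## 5 Discussion

Nonlinear dynamics are themselves a source of identifiability. For almost every polynomial system, the standard combination of a polynomial library and a neural decoder has an essentially unique minimal exact fit. No process noise, intervention, chaos or injectivity is required.

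The result has limits. The true observation map must be a network in the sense of Definition 2.2. Sparse fields are not generic, and for those satisfying (M) and (E) we obtain only algebraic identification. The constants in Corollary 4.5 are not explicit. Nor can stability be uniform over all architectures, since growing networks approximate the clock decoder of Sect. 3.1. Finally, our statements concern exact fits and global minimizers, and do not say whether training finds them. A natural next question is how the misfit of a wrong equation decays with decoder size.

## References

- Ahuja, K., Hartford, J., Bengio, Y. (2022). Properties from mechanisms: an equivariance perspective on identifiable representation learning. *ICLR*.
- Ahuja, K., Mahajan, D., Wang, Y., Bengio, Y. (2023). Interventional causal representation learning. *ICML*.
- Ax, J. (1971). On Schanuel's conjectures. *Ann. of Math.* 93.
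- Bakarji, J., Champion, K., Kutz, J. N., Brunton, S. L. (2023). Discovering governing equations from partial measurements with deep delay autoencoders. *Proc. R. Soc. A* 479.
- Bierstone, E., Milman, P. (1988). Semianalytic and subanalytic sets. *Publ. Math. IHÉS* 67.
- Champion, K., Lusch, B., Kutz, J. N., Brunton, S. L. (2019). Data-driven discovery of coordinates and governing equations. *PNAS* 116.
- Freitag, J. (2021). Not Pfaffian. arXiv preprint.
- González Laiz, R., Schmidt, T., Schneider, S. (2024). Self-supervised contrastive learning performs non-linear system identification. arXiv:2410.14673.
- Göring, N., Hess, F., Brenner, M., Monfared, Z., Durstewitz, D. (2024). Out-of-domain generalization in dynamical systems reconstruction. *ICML*.
- Hızlı, Ç., Yıldız, Ç., Bethge, M., John, S. T., Marttinen, P. (2024). Identifying latent state transition in non-linear dynamical systems. arXiv:2406.03337.
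- Jaoui, R. (2023). On the density of strongly minimal algebraic vector fields. arXiv:2301.06362. Numbering follows the January 2023 version.
- Kivva, B., Rajendran, G., Ravikumar, P., Aragam, B. (2022). Identifiability of deep generative models without auxiliary information. *NeurIPS*.
- Nishioka, K. (1988). A note on the transcendency of Painlevé's first transcendent. *Nagoya Math. J.* 109.
- Odani, K. (1995). The limit cycle of the van der Pol equation is not algebraic. *J. Differential Equations* 115.
- Pereira, J. V. (2012). The characteristic variety of a generic foliation. *J. Eur. Math. Soc.* 14.
- Schmidt, T., González Laiz, R., Szuppinger, K., Schneider, S. (2026). world2vec: Mechanistic world models through latent dynamics learning. arXiv:2610.40637.
- Scholl, P., Bacho, A., Boche, H., Kutyniok, G. (2023). The uniqueness problem of physical law learning. *ICASSP*.
- Shumaylov, Z., et al. (2025). When is a system discoverable from data? Discovery requires chaos. arXiv preprint.
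- Singer, M. F. (1992). Liouvillian first integrals of differential equations. *Trans. AMS* 333.
- Tolle, H. M., Balsells-Rodas, C., Wang, Y., Mediano, P. A. M., Nejatbakhsh, A. (2026). Identifying neural dynamics using nonlinear interventional state space models. arXiv:2611.08113.
- Trenta, A., Massidda, R., Bacciu, D., Magliacane, S. (2026). Identifying ODEs from unstructured data with causal representation learning. arXiv:2609.37083.
- van den Dries, L., Miller, C. (1996). Geometric categories and o-minimal structures. *Duke Math. J.* 84.
- Wang, Y., Wang, W., Li, H., Gong, M., Zhang, K. (2026). Disentangling continuous-time latent dynamics: Identifiability of latent SDEs via diffusion shifts. arXiv:2606.28228.
- Yoshida, H. (1983). Necessary condition for the existence of algebraic first integrals. *Celestial Mech.* 31.

## A Proofs

### A.1 Preliminaries

Property (M) has two immediate consequences.

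- The coordinates of a non-constant solution are algebraically independent over $\mathbb C$.
- Every proper algebraic subset of $\mathbb C^n$ invariant under the local complex flow is finite. Indeed, its irreducible components are invariant, and the function field of a component of dimension $e$ contains a solution of transcendence degree $e$.

In particular, $f$ has no invariant hypersurface and has finitely many equilibria.

**Lemma A.1.** *Let $f\in\mathcal P_{n,k}$ be generic, and let $f^{\rm top}$ be its homogeneous part of degree $k$.*

1. *$f^{\rm top}(c)\ne0$ for all $c\in\mathbb C^n\setminus\{0\}$.*
2. *If $f^{\rm top}(c)=c\ne0$, the map induced by $\mathrm Jf^{\rm top}(c)$ on $\mathbb C^n/\mathbb Cc$ has no rational eigenvalue.*
3. *$f$ satisfies (E).*
4. *$S\cdot f=f$ only for $S=\mathrm{id}$.*

*Proof.* Consider a condition on $(f,q)$, constructible over $\mathbb Q$, where $q$ ranges over a variety of dimension $e$. Suppose that for each $q$ it confines $f$ to codimension greater than $e$. The fields satisfying it for some $q$ then form a $\mathbb Q$-constructible set of positive codimension, which contains no generic field. This excludes each of the following.

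- $f^{\rm top}(c)=0$ with $[c]\in\mathbb P^{n-1}$. The codimension is $n$.
- $f^{\rm top}(c)=c\ne0$, with a given rational eigenvalue on the quotient. The induced map exists by Euler's identity. For $c=e_1$ its entries are free coefficients of $f$, so the codimension is $n+1$.
- $f(p)=0$, with the eigenvalues in some order satisfying a given nontrivial integer relation. The codimension is $n+1$.
- $f(p)=f(q)=0$ with $p\ne q$ and $\operatorname{div}f(p)=\operatorname{div}f(q)$. The codimension is $2n+1$. To see that the last condition is independent of the others, take $p=0$, $q=e_1$ and the field $z_1(z_1-1)e_1$.

This proves 1 and 2. It also shows that $f$ has no zeros at infinity and only simple zeros. By Bézout's theorem there are exactly $k^n$ equilibria, which gives 3, and at most $k^{n-1}$ of them lie in any hyperplane. An affine symmetry permutes the equilibria and preserves the divergence. It therefore fixes each of them, and so is the identity. ∎

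**Lemma A.2.** *Suppose $f$ has no invariant hypersurface. Let $u$ be an algebraic function on $\mathbb C^n$, and let $\Sigma$ be an algebraic hypersurface outside which all branches of $u$ are locally holomorphic.*

*Each component of $\Sigma$ contains a point with holomorphic coordinates $(s,w)\in\mathbb C\times\mathbb C^{n-1}$ in which $\Sigma=\{s=0\}$ and $f=\partial_s$. In such a flow box, each branch is a convergent series $\sum_{j\ge j_0}a_j(w)s^{j/e}$ with holomorphic coefficients.*

*If only integer powers occur, for all components and branches, then $u$ is rational. If only nonnegative integer powers occur, then $u$ is a polynomial.*

*Proof.* A non-invariant component contains a smooth point of $\Sigma$ at which $f$ is transversal. The flow-box theorem gives the coordinates, and finite monodromy together with moderate growth gives the expansion.

The group $\pi_1(\mathbb C^n\setminus\Sigma)$ is generated by conjugates of small loops around the components. If these loops fix all branches, then $u$ is single-valued and hence rational. A rational function with no polar hypersurface is a polynomial. ∎

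**Lemma A.3.** *Let a network $g$ be defined along an analytic curve $\zeta$. Every time interval has an open subinterval on which, near each $t_0$, we have $g\circ\zeta=G\circ\zeta$ for a map $G$ whose components are Liouvillian at $\zeta(t_0)$.*

*Proof.* Process the gates in order. Sums and products preserve the property. The argument of an activation is analytic in $t$ on the current interval. If it is constant, *freeze* the gate by replacing it with its constant value. Otherwise, shrink the interval so that the argument avoids the break points, and compose. ∎

### A.2 Proof of Theorem 4.2

The proof uses three lemmas. Lemma A.4 excludes certain invariant 1-forms with algebraic coefficients. Lemma A.5 extends this to Liouvillian coefficients. Lemma A.6 shows that a Liouvillian relation along the trajectory would produce such a form.

Assume (M) and (E). Let $F=\mathbb C(z_1,\dots,z_n)$, with algebraic closure $\bar F$. We consider fields $K\supseteq F$ with commuting derivations $\partial_1,\dots,\partial_n$ that extend the usual ones. Derivations extend uniquely to algebraic extensions.

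Put $D=\sum_if_i\partial_i$. For a form $\omega=\sum_i\omega_i\,dz_i$ over $K$, put $\omega(f)=\sum_i\omega_if_i$. Its Lie derivative is
$$L\omega=\sum_i(D\omega_i)\,dz_i+\sum_i\omega_i\,df_i=\iota_f\,d\omega+d(\omega(f)).\tag{1}$$

We say that $K$ has property **(P)** if there are no forms $\omega\ne0$ and $\eta$ over $K$ with
$$d\eta=0,\qquad L\omega=\eta(f)\,\omega.\tag{2}$$
In particular, (P) excludes nonzero solutions of $L\omega=0$.

**Lemma A.4.** *$\bar F$ has property (P).*

The use of a non-resonant equilibrium to constrain invariant forms follows Pereira (2012) and Jaoui (2023).

*Proof.* Suppose (2) holds. In a flow box, $L$ differentiates the coefficients of $\omega$ in the basis $ds,dw_j$ with respect to $s$. Their ratios are therefore independent of $s$. Hence the ratios $\omega_i/\omega_j$ involve no fractional powers, and they are rational by Lemma A.2.

Write $\omega=\nu\alpha$, where $\nu\in\bar F$ and $\alpha$ has coprime polynomial coefficients. Then
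$$L\alpha=c\alpha,\qquad c=\eta_1(f),\qquad \eta_1=\eta-d\nu/\nu,$$
and $\eta_1$ is closed. The function $c$ is rational and $c\alpha$ is polynomial, so coprimality makes $c$ a polynomial.

The polynomial $h=\alpha(f)$ satisfies $Dh=ch$. It must be constant, since otherwise its zero set would be an invariant hypersurface. As $h(p)=0$, we get $\alpha(f)=0$. Moreover, the coefficients of $\alpha$ solve a homogeneous linear ODE along trajectories. The zero set of $\alpha$ is thus invariant, and hence finite.

*Case $n\ge3$.* By (E) and Poincaré's formal linearization, there are formal coordinates $y$ at $p$ with $f=\sum_i\lambda_iy_i\,\partial/\partial y_i$. Since $\langle m,\lambda\rangle\ne0$ for nonzero $m\in\mathbb N^n$, there is a formal series $\psi$ with $D\psi=c-c(p)$. The form $\alpha'=e^{-\psi}\alpha$ satisfies $L\alpha'=c(p)\alpha'$.

Expand $\alpha'$ in the forms $y^m\,dy_i/y_i$ with $m_i\ge1$. The operator $L$ multiplies each of them by $\langle m,\lambda\rangle$, and these numbers differ for different $m$. Hence, for a single $m$,
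$$\alpha'=y^m\sum_i a_i\,\frac{dy_i}{y_i},\qquad \sum_ia_i\lambda_i=0,$$
where the last equation expresses $\alpha(f)=0$.

At least two of the $a_i$ are nonzero, say $a_1$ and $a_2$, so $m_1,m_2\ge1$. Every coefficient of $\alpha'$ then lies in the ideal $(y_1,y_2)$. Completion preserves the dimension of a local ring, so the zero set of $\alpha$ has dimension at least $n-2\ge1$ at $p$. This is a contradiction.

*Case $n=2$.* The equilibria are finite, so $f_1$ and $f_2$ are coprime. Thus $\alpha$ is a constant multiple of $f_2\,dz_1-f_1\,dz_2$, and $c=\operatorname{div}f$. Averaging $\eta_1$ over its Galois conjugates gives a closed rational form $\eta_2$ with $\eta_2(f)=\operatorname{div}f$.

In a flow box, write $\eta_2=a\,ds+b\,dw$. Then $a=\operatorname{div}f$ is holomorphic, and so is $\partial_sb=\partial_wa$. Hence $b$ has no negative powers of $s$, and $\eta_2$ is polynomial by Lemma A.2. Evaluating $\eta_2(f)=\operatorname{div}f$ at $p$ gives $\lambda_1+\lambda_2=0$, contradicting (E). ∎

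Given a Liouvillian chain, let $\bar F=K_0\subseteq\dots\subseteq K_r$ be algebraic closures of the fraction fields of the $R_j$.

**Lemma A.5.** *Every $K_j$ has property (P).*

The leading-term argument below follows Singer (1992).

*Proof.* Suppose $K=K_{j-1}$ has (P). We may assume that $Y=Y_j$ is transcendental over $K$, since otherwise $K_j=K$. Then $dY=Y^\epsilon\gamma$, where $\gamma$ is a closed form over $K$, with $\epsilon=0$ for an integral and $\epsilon=1$ for an exponential.

Embed $K_j$ in the algebraically closed field of Puiseux series in $Y^{-1}$ over $K$. The derivations act termwise and do not raise the leading exponent of $Y$.

Suppose (2) holds over $K_j$. Comparing leading exponents shows that $\eta(f)$ has no positive powers of $Y$.

We claim that the same is true of $\eta$. Otherwise its leading term is $Y^b\eta_b$ with $b>0$, and $\eta_b(f)=0$. The coefficient of $Y^b$ in $d\eta=0$ gives $d\eta_b=-\epsilon b\,\gamma\wedge\eta_b$. By (1), $L\eta_b=-\epsilon b\,\gamma(f)\,\eta_b$, which contradicts (P) for $K$.

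It follows that the coefficient $\eta_0$ of $Y^0$ in $\eta$ is closed. Let $Y^a\omega_a$ be the leading term of $\omega$. The coefficient of $Y^a$ in (2) gives
$$L\omega_a=(\eta_0-\epsilon a\gamma)(f)\,\omega_a,$$
which again contradicts (P) for $K$. ∎

Let $\mathcal U$ be the algebraically closed field of complex Puiseux series in $t-t_0$, with derivation $d/dt$.

**Lemma A.6.** *Let $z(t)$ be a non-constant solution. For any Liouvillian chain at $z(t_0)$, the restriction map $\operatorname{res}:R_r\to\mathcal U$, $G\mapsto G(z(t))$, is injective. It extends to an embedding of $K_r$ that turns $D$ into $d/dt$.*

*Proof.* Restriction turns $D$ into $d/dt$ by the chain rule. Once it is injective on $R_j$, it therefore extends to $K_j$ as stated.

It is injective on $R_0$, because the $z_i(t)$ are algebraically independent. Suppose it is injective on $R_{j-1}$, and identify $K_{j-1}$ with its image. Put $y=\operatorname{res}Y_j$. If $y\notin K_{j-1}$, then $y$ is transcendental over $K_{j-1}$, and injectivity on $R_{j-1}[Y_j]$ follows.

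Now suppose $y\in K_{j-1}$. We claim that $\partial_iy=\operatorname{res}(\partial_iY_j)$ for all $i$. This is immediate for a reciprocal. Otherwise define
$$\omega=dy/y-dG\quad\text{if }Y_j=e^G,\qquad\quad\omega=dy-dY_j\quad\text{if }Y_j\text{ is an integral}.$$
This is a closed form over $K_{j-1}$, and the chain rule along $z(t)$ gives $\omega(f)=0$. By (1), $L\omega=0$. Lemma A.5 forces $\omega=0$, which proves the claim.

Thus $\operatorname{res}:R_j\to K_{j-1}$ commutes with every $\partial_i$, and its kernel is closed under differentiation. An element of the kernel has all its derivatives equal to zero at $z(t_0)$, so it is the zero germ. ∎

**Proof of Theorem 4.2.** Take any subinterval and apply Lemma A.3. The argument of a frozen gate is constant along the trajectory, so by Lemma A.6 it is constant near $z(t_0)$. By induction over the gates, freezing does not alter the network near $z(t_0)$. The network therefore agrees there with a Liouvillian germ that vanishes along the trajectory. This germ is zero by Lemma A.6. ∎

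### A.3 Proof of Theorem 4.3

**Lemma A.7.** *Let $G$ be Liouvillian at $z(t_0)$, and suppose $x=G(z(t))$ is non-constant. Then every $z_i$ is algebraic over $X=\mathbb C(x,\dot x,\ddot x,\dots)$.*

*Proof.* Take a chain containing $G$. By Lemma A.6, we may regard $K=K_r$ as a differential subfield of $\mathcal U$ containing $X$. If the conclusion fails, then (M) implies that $z_1,\dots,z_n$ are algebraically independent over $X$.

Let $\Omega$ be the space of Kähler differentials of $K$ over $\mathbb C$, with universal derivation $\delta$. In it, elements are algebraically independent exactly when their differentials are $K$-linearly independent. As in Ax (1971), $\Omega$ carries the operator
$$L(a\,\delta u)=(Da)\,\delta u+a\,\delta(Du).$$
The $K$-linear map $\pi$ defined by $\pi(\delta u)=du=\sum_i\partial_iu\,dz_i$ intertwines this operator with (1).

Let $\Omega_j$ be the $K$-span of $\delta K_j$, and let $M$ be the $K$-span of $\delta X$. All these spaces are stable under $L$. The independence assumption gives $M\cap\Omega_0=0$. On the other hand, $\pi(M)\ne0$, since $dx(f)=\dot x\ne0$.

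Let $j\ge1$ be the least index with $\pi(M\cap\Omega_j)\ne0$. Choose $m\in M\cap\Omega_j$ with $\pi(m)\ne0$. Then $m\notin\Omega_{j-1}$, so $Y_j$ is transcendental over $K_{j-1}$.

The quotient $\Omega_j/\Omega_{j-1}$ is spanned by $v=\delta Y_j$ for an integral, and by $v=\delta Y_j/Y_j$ for an exponential. In these two cases $Lv$ equals $\delta(DY_j)$ and $\delta(DY_j/Y_j)$ respectively, so $Lv\in\Omega_{j-1}$.

Rescale $m$ so that $m-v\in\Omega_{j-1}$. Then $Lm\in M\cap\Omega_{j-1}$. By minimality of $j$,
$$L\pi(m)=\pi(Lm)=0.$$
Since $\pi(m)\ne0$, this contradicts Lemma A.5. ∎

**Proof of Theorem 4.3.** Apply Lemma A.3 to both decoders, and choose $t_0$ in the resulting common subinterval. Some component $x$ of the signal is non-constant near $t_0$. It can be written as
$$x=G(z(t))=\tilde G(\tilde z(t)),$$
with $G$ and $\tilde G$ Liouvillian. Let $\tilde Y_1,\dots,\tilde Y_\ell$ generate a chain containing $\tilde G$, and put
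$$B_0=\mathbb C(\tilde z),\qquad B_j=B_{j-1}\big(\tilde Y_j(\tilde z(t))\big).$$
These are differential subfields of $\mathcal U$, because $\tilde f$ is polynomial.

We now descend this tower, as in Nishioka (1988) and Freitag (2021). Let $e_j$ be the transcendence degree of $B_j(z)$ over $B_j$. Since $X\subseteq B_\ell$, Lemma A.7 gives $e_\ell=0$. Each step adjoins one element, so $e_{j-1}\le e_j+1$. But $e_j\in\{0,n\}$ by (M), and $n\ge2$. Hence $e_0=0$.

Thus the $n$ algebraically independent functions $z_i$ are algebraic over $\mathbb C(\tilde z)$, which forces $\tilde n\ge n$.

Suppose $\tilde n=n$. Then the $\tilde z_i$ are algebraically independent, and each is algebraic over $\mathbb C(z)$. After moving $t_0$ slightly, we can apply the implicit function theorem to their minimal polynomials. This gives a holomorphic algebraic map $H$ near $z(t_0)$ with $\tilde z=H(z)$.

An algebraic germ that vanishes along the trajectory is zero, since the constant term of its minimal polynomial vanishes there too. Applying this to $\mathrm JH\,f-\tilde f\circ H$ gives the conjugacy equation. The components of $H$ are algebraically independent, so $\det\mathrm JH\not\equiv0$. ∎

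### A.4 Proof of Theorem 4.4

We first treat two generic fields, using the classical Kovalevskaya exponents (see Yoshida, 1983). We then reduce the general case to this one.

**Lemma A.8.** *If $f,h\in\mathcal P_{n,k}$ are both generic, every algebraic conjugacy $H$ from $f$ to $h$ is affine.*

*Proof.* The conjugacy equation and the condition $\det\mathrm JH\not\equiv0$ persist under analytic continuation. In a flow box from Lemma A.2, every branch of $H$ therefore satisfies
$$\partial_sH=h(H).\tag{3}$$

*There are no poles.* Suppose a branch has leading term $a(w)s^{-m}$ with $m>0$. Fix $w$ such that $a=a(w)\ne0$ and the Jacobian determinant is not identically zero in $s$. By Lemma A.1(1), $h^{\rm top}(a)\ne0$. Comparing leading terms in (3) gives
$$m=\frac1{k-1},\qquad h^{\rm top}(a)=-ma.$$

Put $Q=\mathrm Jh^{\rm top}(a)$. Euler's identity gives $Qa=-km\,a$. Write $a=\kappa c$ with $\kappa^{k-1}=-m$. Then $h^{\rm top}(c)=c$ and $Q=-m\,\mathrm Jh^{\rm top}(c)$. By Lemma A.1(2), every eigenvector of $Q$ with a rational eigenvalue is a multiple of $a$.

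Consider the $n$ partial derivatives of $H$ with respect to $(s,w)$, at the chosen $w$. They are $\mathbb C$-linearly independent Puiseux series in $s$. Differentiating (3) shows that they solve
$$s\,\xi'=s\,\mathrm Jh(H)\,\xi=(Q+o(1))\,\xi.$$
If a nonzero Puiseux solution has leading term $vs^b$, then $b$ is rational and $Qv=bv$. Its leading term must therefore be a multiple of $as^{-km}$. But two independent solutions have a nonzero linear combination in which this term cancels. Since $n\ge2$, we have a contradiction.

*There is no branching.* Each branch now has a holomorphic limit $a_0(w)$ as $s\to0$. By (3) and uniqueness for ODEs, $H(s,w)$ is the time-$s$ flow of $h$ started at $a_0(w)$. It is thus holomorphic in $(s,w)$. By Lemma A.2, $H$ is a polynomial map.

*The degree is one.* Let $e\ge1$ be the degree of $H$. By Lemma A.1(1), $h\circ H$ has degree exactly $ke$. The degree of $\mathrm JH\,f$ is at most $e+k-1$. Hence $(k-1)(e-1)\le0$, and $e=1$. ∎

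**Proof of Theorem 4.4.** The statement about self-conjugacies follows from Lemmas A.8 and A.1(4).

Write $f\sim h$ if there is an algebraic conjugacy from $f$ to $h$. Its components are $n$ algebraically independent elements of $\bar F$ that satisfy $D_fH=h(H)$, where $D_f=\sum_if_i\partial_i$. Thus $f\sim h$ holds exactly when the differential fields $(\bar F,D_f)$ and $(\bar F,D_h)$ are isomorphic over $\mathbb C$. Consequently $\sim$ is an equivalence relation. It is preserved when a field automorphism of $\mathbb C$ is applied to all coefficients.

Let $H$ conjugate $f$ to $\tilde f$. Put $P=\dim\mathcal P_{n,k}$, and let $a=n^2+n$ be the dimension of the affine group. We write $\mathbb Q(f)$ for the field generated by the coefficients of $f$. We will show that some affine image of $\tilde f$ is generic.

*The affine stabilizer of $\tilde f$ is finite.* Restrict $H$ to a ball on which it is invertible. If $T$ is close to the identity and $T\cdot\tilde f=\tilde f$, then $H^{-1}\circ T\circ H$ is an algebraic self-conjugacy of $f$ on a smaller ball. Hence $T=\mathrm{id}$. The stabilizer is a discrete algebraic group, so it is finite.

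*A lower bound.* Choose an affine map $T$ whose $a$ entries are algebraically independent over $\mathbb Q(f,\tilde f)$, and put $h=T\cdot\tilde f$. Since the stabilizer is finite, $T$ is algebraic over $\mathbb Q(\tilde f,h)$. So $h$ has transcendence degree $a$ over $\mathbb Q(f,\tilde f)$. As $f$ is generic,
$$\operatorname{trdeg}_{\mathbb Q}\mathbb Q(f,h)\ge P+a.\tag{4}$$

*An upper bound.* Let $\tau$ be an automorphism of $\mathbb C$ fixing $\mathbb Q(h)$. Then $\tau f$ is generic, and $\tau f\sim h\sim f$. By Lemma A.8, $\tau f$ lies in the affine orbit of $f$.

Choose $e$ coefficients of $f$ that form a transcendence basis of $\mathbb Q(f,h)$ over $\mathbb Q(h)$. Such automorphisms can send them to any $e$-tuple that is algebraically independent over $\mathbb Q(h)$. The affine orbit of $f$ therefore has a Zariski dense projection to $\mathbb C^e$. This gives
$$\operatorname{trdeg}_{\mathbb Q(h)}\mathbb Q(f,h)=e\le a.\tag{5}$$

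By (4) and (5), $\operatorname{trdeg}_{\mathbb Q}\mathbb Q(h)\ge P$, so $h$ is generic. Lemma A.8 shows that $T\circ H$ is affine, and hence so is $H$. ∎

### A.5 Proof of Theorem 4.1

By Fact 2.3 and Lemma A.1, $f$ satisfies (M) and (E). Theorem 4.3 gives $\tilde n\ge n$.

If $\tilde n=n$ and $\tilde k\le k$, Theorems 4.3 and 4.4 give an invertible complex affine map $S$ with $\tilde f=S\cdot f$, and with $\tilde z=Sz$ on a subinterval. The latter identity extends to $I$ by analyticity. Its imaginary part is an affine relation among the algebraically independent $z_i$, so $S$ is real. Uniqueness follows from Lemma A.1(4).

The network $\tilde g\circ S-g$ vanishes along $z$, so Theorem 4.2 gives the local statement about the decoders. The global statement follows from the identity theorem. ∎

### A.6 Proof of Corollary 4.5

The latent solution is analytic in $(\theta,t)$ on a neighborhood of the compact set $\Theta\times I$. Hence $(\theta,t)\mapsto x_\theta(t)$ is Lipschitz and globally subanalytic on $\Theta\times I$.

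*Part 1.* The fibers of a globally subanalytic set have a uniformly bounded number of connected components (van den Dries and Miller, 1996). So there is $N_0$ such that, for every $\theta$, the set $\{t:x_\theta(t)=x(t)\}$ either has fewer than $N_0$ points or contains an interval. In the second case, apply Theorem 4.1 on that interval. The identity $\tilde z=Sz$ extends to $I$ by analyticity.

*Part 2.* Put $\Delta_\theta=x_\theta-x$ and $\rho(\theta)=\max_t|\Delta_\theta(t)|$. The function $\rho$ is continuous and subanalytic on the compact set $\Theta$, with zero set $\Theta_0$. The Łojasiewicz inequality (Bierstone and Milman, 1988, Theorem 6.4) gives $C,b>0$ with
$$\operatorname{dist}(\theta,\Theta_0)\le C\rho(\theta)^b.\tag{6}$$

Let $\langle\cdot,\cdot\rangle_N$ be the inner product averaged over the sample times, and let $\varepsilon$ be the noise. A Gaussian union bound over an $N^{-1}$-net of $\Theta$, which has polynomial size, gives uniformly in $\theta$
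$$\langle\varepsilon,\Delta_\theta\rangle_N\le O_P\big(\sqrt{\log N/N}\big)\,\|\Delta_\theta\|_N+O_P(1/N).$$
The least-squares estimator satisfies $\|\Delta_{\hat\theta}\|_N^2\le2\langle\varepsilon,\Delta_{\hat\theta}\rangle_N$. Hence $\|\Delta_{\hat\theta}\|_N^2=O_P(\log N/N)$.

Since $\Delta_\theta$ is uniformly bounded and Lipschitz in $t$, its norm is at least $\rho(\theta)/2$ on an interval of length proportional to $\rho(\theta)$. Therefore
$$\rho(\theta)^3\le C'\big(\|\Delta_\theta\|_N^2+N^{-3}\big).$$
Together with (6), this proves the claim for any $\beta<b/3$. ∎
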